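\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proofoflemma}{Proof of Lemma}
\newtheorem{proofofcorollary}{Proof of Corollary}

\title{Explore-Based Communication: A Short Proof of Logarithmic Cost by Nested Confidence Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network of bandit learners that broadcast a reward only when they explore. Madhushani and Leonard showed that the expected number of broadcasts in $T$ steps is $O(\log T)$. We give a short, self-contained proof of this result. When an agent explores, the confidence interval of the option it picks contains the interval of the option with the best estimate. If the intervals are valid, the larger one is therefore at least as long as the smallest reward gap, and this can happen only logarithmically often. The proof needs no regret bound and no separate treatment of the optimal option. It also shows that the leading term of the cost is controlled by the independence number of the network.
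\end{abstract}

\section{Introduction}

Learners who face a common problem can help each other by pooling observations, but messages are costly when bandwidth or energy is scarce. A group that shares everything for $T$ steps sends a number of messages proportional to $T$. It is therefore useful to have local rules that select a few observations to share, together with cost guarantees that are easy to verify.

\citet{ML20} introduced such a rule for the stochastic bandit problem. Each agent picks the option with the largest upper confidence bound (UCB). The action is called \emph{exploiting} if this is also the option with the largest estimated mean, and \emph{exploring} otherwise. Under \emph{explore-based communication}, only the outcomes of exploring actions are broadcast. Their main theoretical result (their Lemma 1) is that the expected number of broadcasts is $O(\log T)$.

A regret bound counts the samples of sub-optimal options, but an agent also broadcasts when it samples the optimal option while another option has a better estimate. The earlier proofs accordingly have two parts: a regret analysis, and a further argument for the optimal option. We replace both parts with one deterministic observation. At an exploring action,
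\[
\textit{interval of the option with the best estimate}\;\subseteq\;\textit{interval of the chosen option}.
\]
So, when the intervals are valid, the chosen interval contains the means of two different options. By optimism it also contains the optimal mean. Hence it is long, whichever option was chosen.

\paragraph{Key Contributions}
\begin{itemize}
\item We prove the $O(\log T)$ bound for the original algorithm, for every graph, all sub-Gaussian rewards with option-dependent variance proxies, and every tuning parameter $\xi>1$. The only outside fact used is the Chernoff bound for a fixed number of independent samples.
\item As a by-product, we show that on an undirected graph the number of agents in the coefficient of $\log T$ can be replaced by the independence number.
\end{itemize}

\paragraph{Related Work}
The proof in \citet{ML20} follows \citet{MLdyn}, from which it imports a bound on sub-optimal sampling and a tail bound for a random number of observations. The proof of that tail bound is in turn in \citet{ML19}. Broadcasts about the optimal option are then split according to whether the option is underestimated and whether its observation count exceeds a threshold. \citet{ML21} give graph-dependent constants and cover further protocols, again treating optimal and sub-optimal options separately. The shortest related argument we know is for a single agent in incentivized exploration \citep{WH18,Liu20}. It first bounds sub-optimal sampling, and then notes that the optimal option is explored only while some other option has more samples.

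All of these works use the fact that an explored option has a wider interval than the option with the best estimate. Our step is to use the inclusion of the two intervals, which removes the need for two parts. Comparisons between the intervals of a leader and an optimistic challenger are familiar in best-arm identification \citep{LUCB,UGapE}. Our other ingredients are standard. The counting argument and the union bound over sample sizes come from \citet{Auer02}, and drawing rewards in advance is the reward-stack model \citep[Section 4.6]{LS20}. Counting with independent sets is known from bandits with feedback graphs \citep{LTW20}.

\section{Methodology}

\subsection{Problem Formulation}

We work in the model of \citet{ML20}. There are $K$ agents, $N\ge2$ options and $T$ time steps. The reward $X_i$ of option $i$ has mean $\mu_i$ and variance proxy $\sigma_i^2$, meaning that $\mathbb{E}(e^{\lambda(X_i-\mu_i)})\le e^{\lambda^2\sigma_i^2/2}$ for all real $\lambda$. The Chernoff bound \citep[Corollary 5.5]{LS20} says that the average $\overline{Y}$ of $m$ independent copies of $X_i$ satisfies
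\begin{equation}\label{eq:chernoff}
\mathbb{P}\left(|\overline{Y}-\mu_i|>\sigma_i\sqrt{2x/m}\right)\le 2e^{-x}\qquad\text{for all }x\ge0.
\end{equation}
Write $i^*$ for the optimal option, $\Delta_i=\mu_{i^*}-\mu_i$, and $\Delta=\min_{i\ne i^*}\Delta_i$. As in the original proof, which divides by the gaps, the optimal option is unique, so $\Delta>0$. Sub-optimal options may have equal means.

The agents are the vertices of a fixed graph $G$. At step $t$, agent $k$ picks an option $\varphi_t^k$ and observes its reward. If it broadcasts at that step, its neighbors also observe the choice and the reward.

\subsection{The Algorithm}

\begin{assumption}\normalfont
Each agent starts with one sample of each option and knows $\sigma_1,\dots,\sigma_N$.
\end{assumption}

\begin{assumption}\normalfont
Every choice of option $i$ yields a fresh independent copy of $X_i$, even if several agents choose $i$ at once.
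\end{assumption}

Let $M_i^k(t)$ count the rewards of option $i$ that agent $k$ has observed by the end of step $t$, including the initial sample and those received from neighbors. (This is $N_i^k(t)+1$ in the original notation.) Then $1\le M_i^k(t)\le Kt+1$. Let $\widehat\mu_i^k(t)$ be the average of these rewards.

\begin{definition}\label{def:sample}{\bf (Sampling Rule)}
Fix $\xi>1$. For $t\ge1$, the choice $\varphi_{t+1}^k$ is an option $i$ that maximizes
\[
Q_i^k(t)=\widehat\mu_i^k(t)+C_i^k(t),\qquad\text{where}\quad
C_i^k(t)=\sigma_i\sqrt{\frac{2(\xi+1)\log t}{M_i^k(t)}}.
\]
\end{definition}

\begin{definition}\label{def:com}{\bf (Communication Rule)}
Agent $k$ broadcasts at step $t+1$ if and only if $\varphi_{t+1}^k\ne\arg\max_j\widehat\mu_j^k(t)$.
\end{definition}

The first choice, and ties in either rule, may be settled in any way that does not use current or future rewards.

\section{Results}

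\paragraph{Communication Cost}
The cost $L(T)$ is the number of pairs $(k,t)$ with $1\le t\le T$ such that agent $k$ broadcasts at step $t$. Put
\[
\eta_i=\frac{8(\xi+1)\sigma_i^2}{\max\{\Delta_i,\Delta\}^2}\,\log T,
\qquad
B=\frac{2N(K+1)\,\xi}{\xi-1}.
\]
The following is Lemma 1 of \citet{ML20}, with explicit constants.

\begin{lemma}\label{lem:cost}
Under the rules in Definitions \ref{def:sample} and \ref{def:com},
\[
\mathbb{E}(L(T))\le K\sum_{i=1}^N\eta_i+K(1+B)=O(\log T).
\]
\end{lemma}

The complete proof is in Appendix \ref{app:cost}.

\paragraph{Dependence on the Network}
A broadcast also shortens the intervals of the sender's neighbors, and taking this into account improves the leading term. Let $\alpha(G)$ be the largest size of a set of pairwise non-adjacent agents.

\begin{corollary}\label{cor:graph}
If $G$ is undirected, then $\mathbb{E}(L(T))\le\alpha(G)\sum_{i=1}^N\eta_i+K(N+1+B)$.
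\end{corollary}

This is proved in Appendix \ref{app:graph} and is not needed for Lemma \ref{lem:cost}. For a common variance proxy, the coefficient of $\log T$ in \citet[Theorem 2]{ML21} is proportional to $K\Delta^{-2}+\bar\chi(G)\sum_{i\ne i^*}\Delta_i^{-2}$, where $\bar\chi(G)$ is the clique covering number. Corollary \ref{cor:graph} replaces both $K$ and $\bar\chi(G)$ by $\alpha(G)$, and $\alpha(G)\le\bar\chi(G)\le K$. On the other hand, our term independent of $T$ is of order $NK^2$ for fixed $\xi$, whereas their sharper tail bound gives order $NK\log K$.

\section{Discussion and Conclusion}

Explore-based communication is cheap because an agent with valid confidence intervals explores only options whose intervals are still long. One inclusion of intervals shows this for all options at once. We have addressed only the cost of the protocol; its group regret is studied in \citet{ML21}.

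The condition $\Delta>0$ cannot be dropped. Take a complete graph and two options that always pay $0$, with $\sigma_1=\sigma_2=1$, and settle the first choice and all ties in favor of option 1. For $t\ge2$, all agents pick option 2 and broadcast exactly when $M_2^k(t)<M_1^k(t)$. Such a step adds $K$ to $M_2^k$, and any other step adds $1$ to $M_1^k$. The fraction of steps with broadcasts thus tends to $1/(K+1)$, and the cost is linear.

\appendix

\section{Expected Communication Cost}\label{app:cost}

\setcounter{lemma}{0}
\begin{lemma}
Under the rules in Definitions \ref{def:sample} and \ref{def:com},
\[
\mathbb{E}(L(T))\le K\sum_{i=1}^N\eta_i+K(1+B)=O(\log T).
\]
\end{lemma}

\begin{proofoflemma}\normalfont
Fix an agent and omit its superscript. Call the agent \emph{accurate} at time $t\ge1$ if, for every option $j$,
\[
\mu_j\in I_j:=[\,\widehat\mu_j(t)-C_j(t),\ \widehat\mu_j(t)+C_j(t)\,].
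\]

\emph{An accurate agent seldom broadcasts.}
Suppose that the agent is accurate at time $t<T$, and that at step $t+1$ it picks option $i$ and broadcasts. Then some option $g\ne i$ has the best estimate. The center of $I_g$ is at least that of $I_i$, while its right endpoint $Q_g(t)$ is at most $Q_i(t)$. Hence $I_g\subseteq I_i$, so $I_i$ contains both $\mu_i$ and $\mu_g$. It also contains $\mu_{i^*}$, because $\mu_i\le\mu_{i^*}\le Q_{i^*}(t)\le Q_i(t)$. Since $i$ and $g$ are not both optimal,
\begin{equation}\label{eq:key}
2C_i(t)\ge\max\{\Delta_i,\Delta_g\}\ge\max\{\Delta_i,\Delta\},
\qquad\text{and therefore}\qquad M_i(t)\le\eta_i .
\end{equation}
The positive integer $M_i$ increases whenever the agent picks $i$, so there are at most $\eta_i$ such times $t$.

\smallskip
\emph{The agent is seldom inaccurate.}
For each option $j$, extend the agent's initial sample in advance to a sequence of independent copies of $X_j$, the new terms being independent of everything else. Generate the rewards one at a time. When a reward of option $j$ is to be observed by our agent, use the first unused term of this sequence, and draw all other rewards afresh. This is well defined because the choices and broadcast decisions of a step are made before its rewards are drawn. It leaves the law of the process unchanged because the unused terms have had no influence on the past.

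Now $\widehat\mu_j(t)$ is the average of the first $M_j(t)$ terms of the $j$th sequence. So if the agent is inaccurate at time $t$, then for some $j\le N$ and $m\le Kt+1$ the average of the first $m$ terms differs from $\mu_j$ by more than $\sigma_j\sqrt{2(\xi+1)\log t/m}$. By (\ref{eq:chernoff}) and a union bound over $j$ and $m$, the expected number of inaccurate times is at most
\[
\sum_{t\ge1}\frac{2N(Kt+1)}{t^{\xi+1}}\le 2N(K+1)\sum_{t\ge1}t^{-\xi}\le B .
\]

Every broadcast occurs at step 1, directly after an accurate time, or directly after an inaccurate time. Thus each of the $K$ agents makes at most $1+\sum_i\eta_i+B$ broadcasts in expectation. \hfill$\square$
\end{proofoflemma}

\section{Dependence on the Network}\label{app:graph}

\setcounter{corollary}{0}
\begin{corollary}
If $G$ is undirected, then $\mathbb{E}(L(T))\le\alpha(G)\sum_{i=1}^N\eta_i+K(N+1+B)$.
\end{corollary}

\begin{proofofcorollary}\normalfont
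Fix an option $i$. Mark the pair $(k,t)$, where $1\le t<T$, if agent $k$ is accurate at time $t$ and broadcasts a reward of option $i$ at step $t+1$. Starting with all agents, repeat the following as long as some remaining agent has a marked pair. Among the marked pairs of remaining agents, select a pair $(k,t)$ with $t$ largest, and remove the set $V$ consisting of $k$ and its remaining neighbors.

Every marked pair $(\ell,s)$ with $\ell\in V$ has $s\le t$, and at most $|V|$ of them have $s=t$. Those with $s<t$ give distinct rewards of option $i$ that agent $k$ has observed by time $t$, so by (\ref{eq:key}) there are at most $M_i^k(t)\le\eta_i$ of them. The selected agents are pairwise non-adjacent and the sets $V$ are disjoint. Hence at most $\alpha(G)\eta_i+K$ pairs are marked. Summing over $i$, and adding the bound $K(1+B)$ from Appendix \ref{app:cost} on the expected number of other broadcasts, gives the claim. \hfill$\square$
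\end{proofofcorollary}

\end{document}
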